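\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathbb F}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\begin{center}
{\bf\large A characterization of the exponents in Bayesian exponential consistency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Exponential consistency requires the exponent $-n^{-1}\log\Pi(A\,|\,X_1,\dots,X_n)$ to stay above a positive constant. Barron \cite{bar} and Xing and Ranneby \cite{xr} gave necessary and sufficient conditions for this, but their conditions do not describe the exponent itself. We determine all exponents that can occur under the Kullback-Leibler support condition. For every prior and every set $A$, minus the logarithm of the integrated likelihood ratio, if it stays finite, is almost surely within $19\sqrt{n\log n}$, for large $n$, of a symmetric statistic which no additional observation can decrease. The order $\sqrt{n\log n}$ is optimal. Conversely, for atomless data, every such statistic tending to infinity is minus the logarithm of a posterior probability, up to $o(1)$. As a consequence we find all limit laws of the exponent: their distribution functions are exactly those $F$ for which $F(z)^z$ is nondecreasing.
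\end{abstract}

\section{Introduction}

Consider independent observations $X_1,X_2,\dots$ in a Polish space $\X$, whose common law $P$ has density $f_0$ with respect to a $\sigma$-finite measure. Write $X^n=(X_1,\dots,X_n)$. Unless another law is named, probabilities and expectations refer to $P^\infty$. We use $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance and $K$ for the Kullback-Leibler divergence, between densities or between measures. Let $\Pi$ be a prior on the space $\F$ of all densities, with $f(x)$ jointly measurable in $(f,x)$. For measurable $A\subset\F$ put
$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n(A)=\int_AR_n(f)\,\Pi(df),\qquad L_n=-\log I_n(A).$$
The posterior probability of $A$ is $\Pi(A\,|\,X^n)=I_n(A)/I_n(\F)$, and we call
$$\beta_n(A)=-\frac1n\log\Pi(A\,|\,X^n)$$
its \emph{exponent}. The Kullback-Leibler support condition asks that $\Pi(f:K(f_0,f)<\varepsilon)>0$ for all $\varepsilon>0$. It gives $\liminf n^{-1}\log I_n(\F)\ge0$ almost surely \cite[Lemma 4]{bsw}. Since $I_n(\F)$ is a nonnegative supermartingale, it follows that
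\begin{equation}\label{eq:den}
\beta_n(A)=L_n/n+o(1)\qquad\text{almost surely.}
\end{equation}

Much of the theory of Bayesian consistency consists of lower bounds for the exponent. The conditions of Schwartz \cite{sch}, Barron, Schervish and Wasserman \cite{bsw}, Ghosal, Ghosh and Ramamoorthi \cite{ggr} and Walker \cite{wal} all keep $\beta_n(A)$ above a positive constant when $A$ is the complement of a neighborhood of $f_0$. Barron \cite{bar} characterized this property by tests. Xing and Ranneby \cite{xr} characterized it, almost surely and in probability, by moments of $I_n(A)$ outside exceptional sets $D_n\subset\X^n$. Choi and Ramamoorthi \cite{cr} showed that a consistent posterior need not have it. Under further regularity conditions the exponent converges to a constant given by Kullback-Leibler numbers; see Shalizi \cite{sha} and Chatterjee, Maitra and Bhattacharya \cite{cmb}.

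In general the exponent behaves differently. Suppose that we test whether a power law has a cut-off. Let $f_0(x)=x^{-2}$ on $[1,\infty)$ have prior mass $1/2$, and put the other half on the set $A$ of truncations $f_01_{[1,\theta]}/(1-1/\theta)$, with $\theta-2$ standard exponential. When $Y_n=\max_{i\le n}X_i\ge2$, we have
$$e^{2-Y_n}\le 2I_n(A)=\int_{Y_n}^\infty(1-1/\theta)^{-n}e^{2-\theta}\,d\theta\le e^{2-Y_n+2n/Y_n}.$$
So $\beta_n(A)=Y_n/n+o(1)$, which converges in distribution to the Fr\'echet law $e^{-1/z}$. The exponent remains random in the limit. This raises a question which, as far as we know, has not been considered: which sequences of statistics are exponents of posterior probabilities?

We answer it for every fixed set $A$. Up to $o(n)$, the sequences $n\beta_n(A)$ are exactly the symmetric statistics which, like $Y_n$ or a positive multiple of $n$, cannot decrease when an observation is added. This is not visible from $L_n$, which typically decreases at a positive proportion of its steps. Its running maximum and its Doob compensator do increase, but they depend on the order of the data. We also find the exact worst-case order, $\sqrt{n\log n}$, of the distance from $L_n$ to such a statistic. We then derive all limit laws of the exponent and a criterion for the limit to be constant.

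Monotonicity in $n$ of \emph{expected} posterior probabilities was studied by Hart and Rinott \cite{hr}. Closer to our method are the removal lemma of Friedgut and Regev \cite{fr} for Kneser graphs and the theorem of Lifshitz \cite{lif} that almost monotone Boolean functions are close to monotone ones. Those results concern the discrete cube at fixed densities. Here we must compare all pairs of sample sizes at once, on an arbitrary sample space, with summable exceptional probabilities.

\section{Exponents of Posterior Probabilities}

This section gives the characterization, then the sharpness of its error term, and finally its consequences for limit laws. A function or a set on $\X^n$ is \emph{symmetric} if it is measurable and invariant under permutations of the coordinates. For a finite set $T$ of indices we write $x_T=(x_i)_{i\in T}$.

\begin{defn}
A monotone statistic is a sequence of symmetric functions $M_n:\X^n\to[0,\infty)$ such that $M_n(x_1,\dots,x_n)\le M_{n+1}(x_1,\dots,x_{n+1})$ for all $n$ and all $x_1,\dots,x_{n+1}$. We also write $M_n$ for $M_n(X^n)$.
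\end{defn}

\begin{thm}\label{thm:1}
Let $P$ be atomless and let $Z_n=Z_n(X^n)$ be real-valued statistics. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] For some prior with $f_0$ in its Kullback-Leibler support and some set $A$, we have $\beta_n(A)-Z_n\to0$ almost surely.
\item[\rm(ii)] For some monotone statistic, $M_n/n-Z_n\to0$ almost surely.
\item[\rm(iii)] For some discrete prior with an atom at $f_0$, we have $\beta_n(\{f:H(f,f_0)\ge\varepsilon\})-Z_n\to0$ almost surely for every $0<\varepsilon\le1$.
\end{enumerate}
\end{thm}

We shall deduce this from two more precise results, Theorems \ref{thm:2} and \ref{thm:3}. One trivial case can be set aside. If $I_n(A)=0$ with positive probability for some $n$, then almost surely some block of $n$ consecutive observations has likelihood zero under $\Pi$-almost every $f\in A$. Hence $I_m(A)=0$ for all large $m$, and we say that $A$ is \emph{refutable}. If $A$ is not refutable, all $L_n$ are almost surely finite. We then set $L_n=0$ on the symmetric null set where it is infinite or undefined.

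The next theorem makes no assumption on $P$ or on the prior.

\begin{thm}\label{thm:2}
Suppose that $A$ is not refutable.
\begin{enumerate}
\item[\rm(a)] There are symmetric sets $D_n\subset\X^n$ with $P^n(D_n)\le3n^{-3}$ such that, almost surely,
$$L_{|T|}(X_T)\le L_m(X^m)+18\sqrt{m\log m}+40\log m$$
for all $m$ and all nonempty $T\subset\{1,\dots,m\}$ with $X^m\notin D_m$ and $X_T\notin D_{|T|}$.
\item[\rm(b)] There is a monotone statistic such that, almost surely,
$$0\le M_n-L_n\le19\sqrt{n\log n}\qquad\text{for all large }n.$$
\end{enumerate}
\end{thm}

A subsample chosen after seeing the data can overstate the evidence $L_m$ against $A$ by an amount of order $m$. For $A=\{f\}$ one simply keeps the observations at which $f<f_0$. Part (a) says that, for a typical sample, an overstatement of larger order than $\sqrt{m\log m}$ can always be detected from the subsample alone.

The proof needs three lemmas. Let $h$ denote Shannon entropy.

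\begin{lem}\label{lem:1}
Let $J_1,\dots,J_r$ be an exchangeable sequence of distinct elements of $\{1,\dots,m\}$, and put $b_j=\log(m-j+1)-h(J_j\,|\,J_1,\dots,J_{j-1})\ge0$. Then
\begin{equation}\label{eq:b}
b_{j+1}\ge b_j+\frac{b_j^2}{2m}\qquad(1\le j<r).
\end{equation}
\end{lem}

\begin{proof}
Condition on the values of $J_1,\dots,J_{j-1}$. Then $J_j$ and $J_{j+1}$ have the same law $p$ on the $N=m-j+1$ remaining elements. Put $b=\sum p_i\log(Np_i)$ and $b'=\log(N-1)-h(J_{j+1}\,|\,J_j)$. We have $b'=b+\log(1-1/N)+\iota$, where $\iota$ is the divergence of the law of $(J_j,J_{j+1})$ from $p\otimes p$. This law gives no mass to the diagonal, so $\iota\ge-\log(1-\sum p_i^2)$. By Jensen's inequality $N\sum p_i^2\ge e^b$. Therefore
$$b'-b\ge-\log\Big(1-\frac{e^b-1}{N-1}\Big)\ge\frac{e^b-1}{N-1}\ge\frac{b^2}{2m}.$$
Now average over $J_1,\dots,J_{j-1}$ and use Jensen's inequality again.
\end{proof}

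Identify $\X$, as a measurable space, with a Borel subset of the line, and let $S_k$ be the order statistic of $X^k$. The symmetric functions of $X^k$ are the measurable functions of $S_k$. For a law $Q$ on $\X^m$ with $K(Q,P^m)<\infty$ and a function $Y$ of $X^m$, let $K_Q[Y]$ be the divergence of the law of $Y$ under $Q$ from its law under $P^m$. We use the following form of Han's inequality \cite{han}. If $0\le n<m$ and $Q$ is invariant under permutations of the last $m-n$ coordinates, then
\begin{equation}\label{eq:han}
i\mapsto K_Q[X^i]\quad\text{is convex on }\{n,\dots,m\}.
\end{equation}
Indeed, the chain rule and the invariance give $K_Q[X^{i+1}]-K_Q[X^i]=E_Q\,K\big(Q(X_m\in\cdot\,|\,X^i),P\big)$, and this is nondecreasing in $i$ by convexity of $K$.

The next lemma is the main step. It bounds the value of an entropy minimization problem of Schr\"odinger's type. The gluing in its proof is the usual device for showing that solutions of such problems are Markov; see L\'eonard \cite{leo}.

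\begin{lem}\label{lem:2}
Let $1\le n<m$ and $t\ge1$. Suppose that $K(Q,P^m)<\infty$, $K_Q[S_n]\le t$ and $K_Q[S_m]\le t$. Then there is a law $Q^*$ on $\X^m$ under which each of $S_n$ and $S_m$ has the same distribution as under $Q$, and
$$K(Q^*,P^m)\le9\sqrt{mt}+10t.$$
\end{lem}

\begin{proof}
We may assume that $P$ is atomless, so that ties do not occur. Otherwise attach an independent uniform variable to each observation, under both $P^m$ and $Q$. This does not change the three divergences in the hypothesis, and projecting the resulting $Q^*$ back to $\X^m$ does not increase its divergence.

Let $\mathcal Q$ be the convex set of laws under which each of $S_n$ and $S_m$ is distributed as under $Q$. Choose $Q^*\in\mathcal Q$ with
$$\kappa:=K(Q^*,P^m)\le t+\inf_{Q'\in\mathcal Q}K(Q',P^m).$$
By averaging, we may take $Q^*$ invariant under permutations of the first $n$ coordinates and under permutations of the last $r=m-n$ coordinates. Write $K[\cdot]$ for $K_{Q^*}[\cdot]$.

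For $1\le j\le r$ let $J_j$ be the rank of $X_{m+1-j}$ in $X^m$, and put
$$b_j=K[S_m,J_1,\dots,J_j]-K[S_m,J_1,\dots,J_{j-1}].$$
Given $S_m$, these ranks are exchangeable under $Q^*$, and they are drawn uniformly without replacement under $P^m$. So $b_j$ is the average over $S_m$ of the quantity in Lemma \ref{lem:1}, and (\ref{eq:b}) holds by Jensen's inequality. Given $S_m,J_1,\dots,J_r$, the order of the first $n$ coordinates is uniform under both laws. Hence
\begin{equation}\label{eq:kappa}
\kappa=K[S_m]+b_1+\dots+b_r.
\end{equation}
If $r=1$, this is at most $t+\log m$ and we are done.

Let $r\ge2$, $q=\lfloor r/2\rfloor$, $k=m-q$ and $V=(S_k,X_{k+1},\dots,X_m)$. The variables $V$ and $(S_m,J_1,\dots,J_q)$ determine each other, and $K[X^n]=K[S_n]\le t$. Together with (\ref{eq:han}) this gives
$$K[V]=K[S_m]+b_1+\dots+b_q,\qquad K[X^k]\le\frac qr\,t+\Big(1-\frac qr\Big)\kappa.$$
Define $Q'$ by drawing $X^k$ as under $Q^*$ and then drawing $(X_{k+1},\dots,X_m)$ from its conditional law under $Q^*$ given $S_k$ only. Each of $X^k$ and $V$ has the same law under $Q'$ as under $Q^*$, so $Q'\in\mathcal Q$. By the choice of $Q^*$ and the chain rule,
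$$\kappa-t\le K(Q',P^m)=K[X^k]+K[V]-K[S_k]\le K[X^k]+K[V].$$
Combining the last two displays with (\ref{eq:kappa}), we get
\begin{equation}\label{eq:gap}
\frac qr\sum_{j=1}^rb_j-\sum_{j=1}^qb_j\le t+\frac qr\,t+\Big(1-\frac qr\Big)K[S_m]\le2t.
\end{equation}
Let $u$ be the mean of $b_1,\dots,b_q$ and $v$ the mean of $b_{q+1},\dots,b_r$. The left side of (\ref{eq:gap}) equals $q(r-q)(v-u)/r$, and $q(r-q)\ge2r^2/9$. Thus $v-u\le9t/r$. On the other hand, (\ref{eq:b}) gives $b_q\ge u\ge0$ and $b_{q+i}\ge u+iu^2/(2m)$, whence
$$v-u\ge\frac{(r-q+1)u^2}{4m}\ge\frac{ru^2}{8m}.$$
It follows that $(ru)^2\le72mt$, and finally $\kappa\le t+rv\le10t+ru\le10t+9\sqrt{mt}$.
\end{proof}

To pass from Lemma \ref{lem:2} to exceptional sets we use a maximal fractional matching, as Friedgut and Regev do in \cite[Claim 4.2]{fr}.

\begin{lem}\label{lem:3}
Let $1\le n<m$ and $t\ge1$. Let $\phi=\phi(X^n)$ and $\psi=\psi(X^m)$ be real symmetric functions with $Ee^{\phi-\psi}\le1$. Then there are symmetric sets $B\subset\X^n$ and $B'\subset\X^m$, each of probability at most $2e^{-t}$, such that
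$$\phi-\psi\le9\sqrt{mt}+10t\qquad\text{almost surely on }\{X^n\notin B,\ X^m\notin B'\}.$$
\end{lem}

\begin{proof}
Put $s=9\sqrt{mt}+10t$. Choose $c$ so that $\{|\phi|>c\}$ and $\{|\psi|>c\}$ each have probability at most $e^{-t}$, and let
$$\Gamma=\{|\phi|\le c,\ |\psi|\le c,\ \phi-\psi>s\}\subset\X^m.$$
Let $\mathcal W$ consist of all $w\ge0$ which vanish outside $\Gamma$ and satisfy $E(w\,|\,S_n)\le1$ and $E(w\,|\,S_m)\le1$. The last conditional expectation is the average of $w$ over all permutations, so $w\le m!$. Thus $\mathcal W$ is a bounded closed convex subset of $L^2(P^m)$ containing $0$. By weak compactness some $w\in\mathcal W$ maximizes $Ew$. Set
$$B=\{|\phi|>c\}\cup\{E(w\,|\,S_n)=1\},\qquad B'=\{|\psi|>c\}\cup\{E(w\,|\,S_m)=1\}.$$
For $\delta>0$ let $\Gamma_\delta$ be the part of $\Gamma$ where both conditional expectations are at most $1-\delta$. Then $w+\delta1_{\Gamma_\delta}\in\mathcal W$, so $\Gamma_\delta$ is null by maximality. This proves the asserted inequality.

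Each of $B$ and $B'$ has probability at most $e^{-t}+Ew$, so it remains to show that $Ew\le e^{-t}$. If not, the law $Q$ with density $w/Ew$ satisfies the hypotheses of Lemma \ref{lem:2}, because $S_n$ and $S_m$ have likelihood ratios at most $e^t$. Each of $\phi$ and $\psi$ is bounded under $Q$ and has the same law under $Q^*$. The variational inequality for $K$ now yields the contradiction
$$s<E_Q(\phi-\psi)=E_{Q^*}(\phi-\psi)\le K(Q^*,P^m)+\log Ee^{\phi-\psi}\le s.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Since $I_n(A)$ is a positive supermartingale, we have $Ee^{L_n-L_m}\le1$ for $n<m$, and $\inf_nL_n>-\infty$ almost surely. For each pair $1\le n<m$ apply Lemma \ref{lem:3} to $L_n$ and $L_m$ with $t=4\log m$, and call the resulting sets $B_{n,m}$ and $B'_{n,m}$. Put
$$D_n=\bigcup_{m>n}B_{n,m}\ \cup\ \bigcup_{k<n}B'_{k,n}.$$
Then $P^n(D_n)\le2\sum_{m>n}m^{-4}+2n^{-3}\le3n^{-3}$, and the inequality in (a) holds almost surely for $T=\{1,\dots,n\}$. By symmetry it holds almost surely for each of the countably many pairs $(T,m)$. This proves (a).

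For (b), let $M_m(x)$ be the largest of $0$ and the numbers $L_{|T|}(x_T)$, where $T$ runs through the nonempty subsets of $\{1,\dots,m\}$ with $x_T\notin D_{|T|}$. This is a monotone statistic. By the Borel-Cantelli lemma, almost surely $X^m\notin D_m$ for all large $m$. For such $m$, part (a) gives
$$L_m\le M_m\le\max\big\{0,\ L_m+18\sqrt{m\log m}+40\log m\big\}.$$
Since $L_m$ is bounded below, (b) follows.
\end{proof}

The proof applies to every positive supermartingale whose $n$th term is a symmetric function of $X^n$. One might expect mixtures of likelihood ratios to obey further restrictions. The next theorem shows that they do not. Its prior imitates the data for a while, as in the counterexample of \cite{bsw}. The moment when the imitation fails is controlled by one linear constraint for each forbidden configuration, an idea taken from the secret sharing scheme of Ito, Saito and Nishizeki \cite{isn}.

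\begin{thm}\label{thm:3}
Let $P$ be atomless, let $A=\{f:H(f,f_0)\ge1\}$, and let $M_n$ be a monotone statistic tending to infinity almost surely. Then there is a discrete prior with $\Pi(\{f_0\})=\Pi(A)=1/2$ such that
$$e^{M_n}\,\Pi(A\,|\,X^n)\longrightarrow1\qquad\text{almost surely.}$$
\end{thm}

\begin{proof}
By the isomorphism theorem for atomless Borel probability measures, applied to the ratios $f/f_0$, we may assume that $\X=[0,1)$ with Lebesgue measure and $f_0=1$. Fix $\ell\ge0$ and $0<\eta<1$. We first construct a probability $\Pi_{\ell,\eta}$ on finitely many densities in $A$, each vanishing on an interval, such that with probability at least $1-\eta$,
\begin{equation}\label{eq:ind}
\int R_n(f)\,\Pi_{\ell,\eta}(df)=1\{M_n\le\ell\}\qquad\text{for all }n\ge1.
\end{equation}

Choose $N$ with $P^N(M_N\le\ell)\le\eta/4$. Divide $[0,1)$ into $2^d$ equal intervals, called cells. For $n\le N$, call a product of $n$ cells forbidden if $M_n>\ell$ on more than half of it. This property does not depend on the order of the factors. By martingale convergence, the union of the forbidden products differs from $\{M_n>\ell\}$ by a set whose measure tends to zero as $d\to\infty$. So we can fix $d$ such that the following event $G$ has probability at least $1-\eta/2$: the points $X_1,\dots,X_N$ lie in distinct cells, and for every nonempty $T\subset\{1,\dots,N\}$, the subsample $X_T$ lies in a forbidden product if and only if $M_{|T|}(X_T)>\ell$.

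Let $\Sigma$ be the family of nonempty sets of at most $N$ distinct cells whose product is forbidden. Let $\tau$ be the first $n$ such that the cells occupied by $X^n$ include a member of $\Sigma$. On $G$, monotonicity shows that for $n\le N$ we have $M_n\le\ell$ if and only if $n<\tau$. In particular $\tau\le N$ on $G\cap\{M_N>\ell\}$, and $\Sigma$ is nonempty.

Take an integer $q\ge4/\eta$. Divide each cell into $q^{|\Sigma|}$ equal parts labelled by $\mathbb Z_q^\Sigma$, so that each point $x$ has a cell $c(x)$ and a label $(y_\sigma(x))_{\sigma\in\Sigma}$. Let $u=(u_\sigma(c))$ be uniformly distributed over the $\mathbb Z_q$-valued arrays, indexed by $\Sigma$ and by all cells, which satisfy $\sum_{c\in\sigma}u_\sigma(c)=0$ for every $\sigma\in\Sigma$. Let $\Pi_{\ell,\eta}$ be the law of the density
$$f_u(x)=q^{|\Sigma|}\,1\big\{y_\sigma(x)=u_\sigma(c(x))\text{ for all }\sigma\in\Sigma\big\}.$$
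We have $H(f_u,f_0)^2=2-2q^{-|\Sigma|/2}\ge1$. The rows $u_\sigma$ are independent. The restriction of $u_\sigma$ to a set of cells is uniform if that set does not include $\sigma$, and it is uniform subject to one constraint if it does. Hence, when $X_1,\dots,X_n$ lie in distinct cells,
$$\int R_n(f)\,\Pi_{\ell,\eta}(df)=\prod_{\substack{\sigma\in\Sigma\\ \sigma\subset\{c(X_1),\dots,c(X_n)\}}}q\,1\Big\{\sum_{i\le n:\,c(X_i)\in\sigma}y_\sigma(X_i)=0\Big\}.$$
The product equals $1$ for $n<\tau$. Given the cells, the labels are independent and uniform. So, given any distinct cells $c(X_1),\dots,c(X_N)$ for which $\tau\le N$, the product vanishes at $n=\tau$ with probability at least $1-1/q$. Once the integral is zero, it stays zero. Thus (\ref{eq:ind}) fails with probability at most $\eta/4+\eta/2+1/q\le\eta$.

Now put $\pi_k=e^{-\sqrt k}-e^{-\sqrt{k+1}}$ and
$$\Pi=\frac12\,\delta_{f_0}+\frac12\sum_{k=0}^\infty\pi_k\,\Pi_{\sqrt k,\,2^{-k-1}}.$$
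Almost surely, (\ref{eq:ind}) holds for all but finitely many of these components. For each of the others, both sides of (\ref{eq:ind}) vanish when $n$ is large. Therefore, almost surely for all large $n$, the posterior odds of $A$ equal
$$\sum_{k:\,\sqrt k\ge M_n}\pi_k=\exp\Big(-\sqrt{\lceil M_n^2\rceil}\Big)=e^{-M_n+o(1)}.$$
These odds tend to zero, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Under (i) the set $A$ is not refutable, so (ii) follows from (\ref{eq:den}) and Theorem \ref{thm:2}. Under (ii), Theorem \ref{thm:3} applied to $M_n+\log n$ gives (iii). Clearly (iii) implies (i).
\end{proof}

The law of the iterated logarithm might suggest that the error in Theorem \ref{thm:2} should be $\sqrt{n\log\log n}$. In fact only the constant can be improved, even for densities bounded away from zero and infinity.

\begin{thm}\label{thm:4}
Let $f_0=1$ on $[0,1)$. There are a countable set $A$ of densities, uniformly bounded away from zero and infinity, and a prior on $A\cup\{f_0\}$ with an atom at $f_0$, such that every monotone statistic satisfies
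$$\limsup_{n\to\infty}\frac{|M_n-L_n|}{\sqrt{n\log n}}\ge\frac1{20}\qquad\text{almost surely.}$$
\end{thm}

\begin{proof}
Let $\rho_1,\rho_2,\dots$ be the Rademacher functions. For $i\ge1$ put $f_i=1+a_i\rho_i$, where $a_i=(1-e^{-2-2/i})^{1/2}$. Then $\log(1+a_i)>1/2$, and $-\log f_i=1+1/i-c_i\rho_i$ with $0<c_i<3$. Let $A=\{f_1,f_2,\dots\}$. Give $f_i$ the mass $e^{-i^6}$ and give $f_0$ the rest. Then $e^{-L_n}=\sum_ie^{-L_{i,n}}$, where
$$L_{i,n}=i^6-\log R_n(f_i)=i^6+n+\frac ni-c_i\sum_{k\le n}\rho_i(X_k).$$
Put $n_j=6j^7$, $r_j=\lfloor\frac14\sqrt{n_j\log n_j}\rfloor$ and $m_j=n_j+r_j$. We claim that almost surely
\begin{equation}\label{eq:dom}
L_n-L_{j,n}\to0\qquad\text{as }j\to\infty,\ n\in\{n_j,m_j\}.
\end{equation}
The function $x^6+n_j/x$ on $(0,\infty)$ has its minimum at $x=j$, and its second derivative is at least $12j^4$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely $|\sum_{k\le n}\rho_i(X_k)|\le3\sqrt{n\log n}$ for all $i\le n$ when $n$ is large. So for large $j$, $n\in\{n_j,m_j\}$ and $j\ne i\le n$,
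$$L_{i,n}-L_{j,n}\ge6j^4-r_j-18\sqrt{n\log n}\ge j^4.$$
For $i>n$ we have $L_{i,n}-L_{j,n}\ge i^6-7n$. Summing over $i\neq j$ proves (\ref{eq:dom}).

The upper limit in the theorem is almost surely constant, by the Hewitt-Savage law. Suppose that it is less than $1/20$, and define the symmetric sets
$$G_j=\{|M_{n_j}-L_{j,n_j}|\le r_j/4\}\subset\X^{n_j},\qquad G'_j=\{|M_{m_j}-L_{j,m_j}|\le r_j/4\}\subset\X^{m_j}.$$
By (\ref{eq:dom}), almost surely $X^{n_j}\in G_j$ and $X^{m_j}\in G'_j$ for all large $j$.

Let $P_j$ have density $1-(r_j/n_j)\rho_j$. Draw $n_j$ independent points from $P_j$, add $r_j$ independent points from $P(\cdot\,|\,\rho_j=1)$, and shuffle. The added points lower $L_{j,\cdot}$ by more than $r_j/2$, and they do not lower $M$. So if the first sample is in $G_j$, the enlarged sample is outside $G'_j$. The number of points with $\rho_j=-1$ is binomial, with mean $m_j/2$ and variance asymptotic to $m_j/4$. By the local limit theorem, its total variation distance from the binomial law with parameters $m_j$ and $1/2$ tends to zero. Given this number, the enlarged sample has the same law as under $P^{m_j}$. Consequently
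\begin{equation}\label{eq:tilt}
P_j^{n_j}(G_j)\le1-P^{m_j}(G'_j)+o(1)\longrightarrow0.
\end{equation}

On the other hand, let $\Lambda_j=(dP_j^{n_j}/dP^{n_j})(X^{n_j})$. These variables involve different Rademacher functions, so they are independent. They have mean $1$, and $E\Lambda_j^2\le e^{r_j^2/n_j}\le n_j^{1/16}=o(j)$. Hence $\bar\Lambda_N=N^{-1}\sum_{N<j\le2N}\Lambda_j\to1$ in $L^2$, and
$$\frac1N\sum_{N<j\le2N}P_j^{n_j}(G_j)\ge E\Big(\bar\Lambda_N\,1\{X^{n_j}\in G_j\text{ for all }j>N\}\Big)\longrightarrow1.$$
This contradicts (\ref{eq:tilt}).
\end{proof}

Theorems \ref{thm:2} and \ref{thm:3} turn questions about exponents into questions about thresholds of monotone properties. Our first application determines the limit laws.

\begin{cor}\label{cor:1}
Let $Z$ be a random variable in $[0,\infty]$ with distribution function $F$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] For some $f_0$, some prior with $f_0$ in its Kullback-Leibler support and some set $A$, we have $\beta_n(A)\to Z$ in distribution.
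\item[\rm(ii)] The function $F(z)^z$ is nondecreasing on $(0,\infty)$.
\item[\rm(iii)] For every $f_0$ with $P$ atomless there is a prior with an atom at $f_0$ such that $\beta_n(\{f:H(f,f_0)\ge\varepsilon\})\to Z$ in distribution for all $0<\varepsilon\le1$.
\end{enumerate}
\end{cor}

Condition (ii) says that $1/Z$ has an increasing failure rate average. Birnbaum, Esary and Marshall \cite{bem} introduced this class as the closure of the lifetime laws of coherent systems with independent exponential components. Inequality (\ref{eq:bt}) below is a version, for samples, of their inequality and of the threshold inequality of Bollob\'as and Thomason \cite{bt}.

\begin{proof}
Assume (i). If $A$ is refutable, then $Z=\infty$ and (ii) holds. Otherwise Theorem \ref{thm:2} and (\ref{eq:den}) give a monotone statistic with $M_n/n\to Z$ in distribution. For $n<m$ and $\ell>0$ we have
\begin{equation}\label{eq:bt}
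P^m(M_m\le\ell)^{1/m}\le P^n(M_n\le\ell)^{1/n}.
\end{equation}
Indeed, if the left side is positive, the law $Q=P^m(\cdot\,|\,M_m\le\ell)$ is exchangeable and satisfies $Q(M_n\le\ell)=1$. So (\ref{eq:han}), applied on $\{0,\dots,m\}$, yields
$$-\log P^n(M_n\le\ell)\le K_Q[X^n]\le\frac nm\,K_Q[X^m]=-\frac nm\log P^m(M_m\le\ell).$$
Let $0<z<z'$ be continuity points of $F$. Take $\ell=nz'$ and $m=\lceil nz'/z\rceil$, raise (\ref{eq:bt}) to the power $\ell$, and let $n\to\infty$. We obtain $F(z)^z\le F(z')^{z'}$, and right continuity gives (ii).

Assume (ii). By Theorem \ref{thm:1} it suffices to find a monotone statistic with $M_n/n\to Z$ in distribution. If $F$ vanishes on $(0,\infty)$, take $M_n=n^2$. Otherwise $\lambda(z)=-z\log F(z)\in[0,\infty]$ is nonincreasing, right continuous and finite for large $z$. Let $U:\X\to(0,1]$ be uniformly distributed under $P$, and put
$$M_n(x)=\inf\Big\{\ell>0:\ \ell\,\min_{i\le n}U(x_i)\ge\lambda(\ell/n)\Big\}.$$
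Adding a point cannot increase the left side of the defining inequality or decrease its right side. So $M_n$ is a monotone statistic. For $z>0$,
$$P^n(M_n\le nz)=P^n\Big(\min_{i\le n}U(X_i)\ge-\frac{\log F(z)}n\Big)=\Big(1+\frac{\log F(z)}n\Big)_+^n\longrightarrow F(z).$$
This proves (iii), and (iii) clearly implies (i).
\end{proof}

The Fr\'echet law found in the Introduction is therefore extremal in both tails.

\begin{cor}\label{cor:2}
Under the Kullback-Leibler support condition, let $\beta_n(A)\to Z$ in distribution, where $Z$ is not constant. Choose $z_0\in(0,\infty)$ with $0<F(z_0)<1$ and put $c=-z_0\log F(z_0)$. Then
$$F(z)\le e^{-c/z}\quad(0<z\le z_0),\qquad F(z)\ge e^{-c/z}\quad(z\ge z_0).$$
In particular $0<Z<\infty$ almost surely, and $\Pi(A\,|\,X^n)\to0$ in probability.
\end{cor}

\begin{proof}
Compare $F(z)^z$ with $F(z_0)^{z_0}=e^{-c}$ by Corollary \ref{cor:1}, and let $z\to0$ and $z\to\infty$. Since $Z>0$ almost surely, $n\beta_n(A)\to\infty$ in probability.
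\end{proof}

Finally, we show that a random limit always has the same cause as in the introductory example: a single observation carries an amount of evidence of order $n$.

\begin{cor}\label{cor:3}
Under the Kullback-Leibler support condition, let $\beta_n(A)\to Z$ in distribution, where $Z<\infty$ almost surely. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $Z$ is constant.
\item[\rm(ii)] $\displaystyle\frac1n\max_{2\le k\le n}\Big|\log\frac{\Pi(A\,|\,X^k)}{\Pi(A\,|\,X^{k-1})}\Big|\longrightarrow0$ in probability.
\end{enumerate}
\end{cor}

\begin{proof}
The set $A$ is not refutable. Take $M_n$ from Theorem \ref{thm:2} and put $M_0=0$. By (\ref{eq:den}), $\max_{k\le n}|k\beta_k(A)-M_k|=o(n)$ almost surely. So (ii) is equivalent to $\Delta_n/n\to0$ in probability, where $\Delta_n=\max_{k\le n}(M_k-M_{k-1})$.

If $Z$ is a constant $z$, then for each positive integer $p$ monotonicity gives
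$$\frac{\Delta_n}n\le\frac1n\max_{1\le i\le p}\big(M_{\lceil in/p\rceil}-M_{\lceil(i-1)n/p\rceil}\big)\longrightarrow\frac zp\qquad\text{in probability.}$$
Since $p$ is arbitrary, (ii) holds.

Conversely, assume (ii). Fix $c>0$ and put $W_k=\min(M_k/n,2c)$. The Efron-Stein inequality \cite{es} bounds $\Var W_k$ by $\sum_{i\le k}E(W_k-g_i)^2$, for any square integrable functions $g_i$ of $X^k$ not depending on $X_i$. By symmetry, $\Var W_k\le kE(W_k-W_{k-1})^2$. The increments of $W_k$ are nonnegative and have sum at most $2c$, so
$$\frac1n\sum_{n<k\le2n}\Var W_k\le4c\,E\min(\Delta_{2n}/n,\,2c)\longrightarrow0.$$
For $n<k\le2n$, the variable $\min(M_k/k,c)=\min(nW_k/k,c)$ is a $1$-Lipschitz function of $W_k$, so its variance is at most $\Var W_k$. That variance tends to $\Var\min(Z,c)$ as $k\to\infty$. Hence $\min(Z,c)$ is constant for every $c$, and so is $Z$.
\end{proof}

\end{document}
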